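# Hash-Prune-Invert from Noisy Copies of One Bit: A Short Privacy Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hash-prune-invert (HPI), due to Balle et al., detects heavy hitters over large domains with differential privacy (DP) against an active adversary. Its main privacy theorem asserts that HPI+GaussTrie is $(4\varepsilon,4\delta)$-DP. We give a short, self-contained proof by showing that, on two neighboring datasets, the whole interaction is a post-processing of noisy copies of the bit that selects the dataset.**

**For arbitrary hash families, the proof yields $(4\varepsilon,4\delta)$-DP for exactly those parameters at which that assertion is true. These include every $\varepsilon\le\ln 4$, and we give an attack for the excluded parameters. The bound holds for every $\varepsilon$ if hash collisions have probability at most $e^{-2\varepsilon}$, or if the truncation parameter is raised by one. We also derive the two-server guarantee (for fixed $\varepsilon$, with exact arithmetic and ideal secure subprotocols) and a corrected accuracy bound.**

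## 1. Introduction

In private *heavy-hitter detection*, each of $n$ clients holds a string, and we want the strings held by at least $t$ of them. Poplar [2] solves this problem with two non-colluding servers that search a trie of prefixes, at a cost that grows with the length of the strings. Balle et al. [1] search a trie of short hashes instead. They recover the string behind each frequent hash by a bitwise majority vote, unless a noisy test finds the vote too close.

The central claim about this construction, called HPI+GaussTrie, is that it remains private when an adversary tampers with every count and every vote [1, Theorem 14]. The original proof has several layers. The trie is analyzed through Gaussian differential privacy [3], its composition theorem, and two conversions between privacy notions. Inversion needs three further claims, one of which splits into three cases according to how close the vote is. Another case analysis and adaptive composition then join the parts.

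It is natural to ask:

*Can one elementary argument handle the trie, the inversion, and the adversary's adaptivity together?*

### 1.1. Our Contributions

We give such an argument.

- **A short privacy proof** (Section 4). One identity for symmetric noise lets us simulate the entire execution from independent noisy copies of a bit. The proof uses no result of [1], no Gaussian DP, and no adaptive composition theorem.
- **The exact range of the theorem.** Theorem 14 of [1] restricts neither $\varepsilon$ nor the hash family, and in that generality it is false. It holds for all hash families if and only if the two largest values of the pruning noise have total probability at most $4\delta$ (Theorem 3 and Proposition 4). We also prove it whenever the collision probability is at most $e^{-2\varepsilon}$, which covers the experiments of [1].
- **The companion theorems.** We derive the protocol guarantee [1, Theorem 17] in the model stated in Section 5. We prove the accuracy bound [1, Theorem 16] with the number of heavy *prefixes* in place of the number of heavy *items* inside a logarithm, and show that the original version fails.

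### 1.2. Other Related Work

The closest work is [1], which contains the only earlier analysis of HPI that we know. The algorithm and the protocol are theirs.

Proving privacy by simulation from a noisy bit goes back to the composition theorems of Kairouz, Oh, and Viswanath [4] and Murtagh and Vadhan [5]. Cohen et al. [6] formulate the general method we use, in which a simulator knows both datasets and consults the secret bit only where they disagree. Smith and Thakurta [7] simulate adaptive interactions from Gaussian copies of that bit. What we add is an explicit simulator for HPI.

Pruning is an instance of the propose-test-release method of Dwork and Lei [8], from which comes the idea that passing the test certifies a stable answer. Barthe et al. [9] give a coupling proof for that method. The facts in Lemma 1 are standard: see [10] for Gaussian noise, [11] for truncated discrete Laplace noise, and [12] for products.

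## 2. Definitions and Notation

### 2.1. Setting and Threat Model

Inputs are $m$-bit strings, and $x[j]$ is the $j$th bit of $x$. An adversary $\mathcal A$ controls at most one server and any set of clients. The honest inputs form a multiset $X$, and $\bar X$ is $X$ together with the corrupted inputs. The *outcome* of an execution consists of the view of $\mathcal A$ and the honest output.

We fix integers $b\ge2$ and $k,t\ge1$, and reals $\varepsilon,\sigma>0$ and $\beta,\delta\in(0,1)$. The hash function $H:\{0,1\}^m\to[b]^k$ is drawn from an arbitrary family $\mathcal H$, whose *collision probability* is
$$\kappa=\max_{x\ne x'}\Pr[H(x)=H(x')].$$
A universal family has $\kappa=b^{-k}$.

### 2.2. Differential Privacy

Write $V\approx_{\varepsilon,\delta}V'$ if $\Pr[V\in S]\le e^\varepsilon\Pr[V'\in S]+\delta$ for every event $S$, and likewise with $V$ and $V'$ exchanged. This relation survives randomized post-processing.

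Multisets $X_0,X_1$ are *neighbors* if $X_1$ arises from $X_0$ by replacing one element $x_0$ with some $x_1\ne x_0$. A functionality is $(\varepsilon,\delta)$-DP if, for every adversary, its outcomes on any two neighbors are related by $\approx_{\varepsilon,\delta}$. A protocol is computationally DP (CDP) if it securely computes a DP functionality.

### 2.3. Noise

Let $\Phi$ be the standard normal CDF. Throughout, $\sigma$ is calibrated as in [1]:
$$\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)\le\delta,\qquad \mu=\frac{\sqrt h}{\sigma},\tag{1}$$
where $h$ is the trie height $k$ or any larger integer.

Put $r=e^{-\varepsilon}$, and let $B$ be an integer with $r^B\le\delta$. The choice in [1] is $B=\lceil\frac1\varepsilon\ln\frac1\delta\rceil$, there called $\mathsf{tail}$. The distribution $L$ gives mass $r^{|i|}/Z$ to each $i\in\{-B,\dots,B\}$, where $Z$ normalizes. Let $\rho_D=\Pr_{\eta\leftarrow L}[\eta>B-D]$. Since $\rho_1=r^B/Z$ and $Z\ge1+r$,
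$$(1+r)\rho_1\le\delta,\qquad \rho_2=e^\varepsilon(1+r)\rho_1.\tag{2}$$

Call a random variable $V_\theta$ depending on a bit $\theta$ *$(\varepsilon,\delta)$-private* if $V_0\approx_{\varepsilon,\delta}V_1$.

**Lemma 1.**

*(a) A block of $k$ independent samples $\theta+g$, with $g\leftarrow N(0,\sigma^2)$, is $(\varepsilon,\delta)$-private.*

*(b) For $D\in\{0,1,2\}$, a sample $D\theta+\eta$, with $\eta\leftarrow L$, is $(D\varepsilon,\rho_D)$-private.*

*(c) A tuple of independent $(\varepsilon_i,\delta_i)$-private variables is $(\sum\varepsilon_i,\sum\delta_i)$-private.*

*Proof.* By symmetry we check one direction. For densities $P,Q$, the quantity $P(S)-e^\varepsilon Q(S)$ is largest at $S=\{P>e^\varepsilon Q\}$, where it equals $1-\int\min\{P,e^\varepsilon Q\}$.

(a) For $h$ samples, $\ln(P/Q)$ has law $N(\mu^2/2,\mu^2)$ under $P$ and $N(-\mu^2/2,\mu^2)$ under $Q$. The maximum is therefore the left side of (1). Now discard $h-k$ samples.

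(b) The likelihood ratio is at most $e^{D\varepsilon}$ on the common support, and the mass outside that support is $\rho_D$.

(c) The function $\prod_i\min\{P_i,e^{\varepsilon_i}Q_i\}$ lies below both $\prod_iP_i$ and $e^{\sum\varepsilon_i}\prod_iQ_i$. Its integral is at least $1-\sum\delta_i$. $\square$

## 3. Technical Overview

Imagine knowing two neighbors $X_0,X_1$ but not the bit $\theta$ for which $X_\theta$ is in use. A count on which the datasets agree can be noised without knowing $\theta$. If a count is $a$ on $X_0$ and $a+1$ on $X_1$, its noisy version is $a+(\theta+\text{noise})$. If it drops by one instead, we subtract the bracket, which is just as good because the noise is symmetric.

Thus a noisy copy of $\theta$ can be drawn in advance and spent on whichever count later needs it. The adversary influences where the copies are spent, but the same fixed supply always suffices. This applies equally to the trie and to the pruning test.

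The inverted string is released without noise, but it needs no further copy. Whenever the test passes, the dataset with the more decisive vote gives the correct string.

## 4. Ideal Functionality: HPI+GaussTrie

### 4.1. The Functionality

The functionality $\mathcal F$ proceeds as follows, and $\mathcal A$ may abort it at any time.

1. **Hash.** Draw $H\leftarrow\mathcal H$ and send it to $\mathcal A$, who supplies any multiset of corrupted inputs. Let $c_p$ count the $x\in\bar X$ for which $H(x)$ has prefix $p$.

2. **Search the trie.** Keep the empty prefix. For $i=0,\dots,k-1$, visit each child $p$ of each kept prefix of length $i$. Draw $g_p\leftarrow N(0,\sigma^2)$, send $c_p+g_p$ to $\mathcal A$, and receive an offset $o_p$. Keep $p$ if $c_p+g_p+o_p+\alpha_i\ge t$.

3. **Prune and invert.** For each kept $s$ of length $k$, receive integer offsets $o_1,\dots,o_m$ from $\mathcal A$ and form the *margins* and the *gap*
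$$v_j=o_j+\sum_{x\in\bar X:\,H(x)=s}(-1)^{x[j]},\qquad \mathsf{gap}=\min_j|v_j|.$$
The *candidate* $y$ has $y[j]=0$ if $v_j\ge0$, and $y[j]=1$ otherwise. Draw $\eta\leftarrow L$. Set $z_s=y$ if $\mathsf{gap}+\eta>t+B$, and $z_s=\bot$ otherwise. Send $z_s$ to $\mathcal A$.

4. **Output** all $z_s\ne\bot$ with $H(z_s)=s$.

If the flag $\mathsf{bias}$ is $0$, then $\alpha_i=0$. Otherwise $\alpha_i=\sqrt2\,\sigma\,\Phi^{-1}(\gamma_i)$, where $\gamma_i=\beta/(2kbn_i)$ and $n_i$ is the number of kept prefixes of length $i$. A *passive* adversary draws each $o_p$ independently from $N(0,\sigma^2)$, uses zero offsets in Step 3, and never aborts.

This is Ideal Functionality 3 of [1], with each pair of vote counts replaced by its difference. Our adversary is slightly stronger, since it sees $H$ before choosing inputs and sees $c_p+g_p$ before choosing $o_p$. Privacy of $\mathcal F$ therefore implies privacy of the original.

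### 4.2. Simulating an Execution

**Lemma 2 (Simulation).** *Fix $H$, $\mathcal A$, and neighbors $X_0,X_1$. A simulator that is not given $\theta$ can generate the outcome of $\mathcal F$ on $X_\theta$, with exactly the right distribution, from the following independent samples, where $g\leftarrow N(0,\sigma^2)$ and $\eta\leftarrow L$:*

- *if $H(x_0)\ne H(x_1)$, from $2k$ samples $\theta+g$ and two samples $\theta+\eta$;*
- *if $H(x_0)=H(x_1)$, from one sample $D\theta+\eta$, for a $D\in\{0,1,2\}$ of its choice.*

*Proof.* The simulator runs $\mathcal F$ against $\mathcal A$, evaluating each count, gap, and candidate on both datasets. The execution depends on $\theta$ only through the noisy counts, the noisy gaps, and the released candidates.

*Noisy values.* Suppose $\mathcal F$ needs $a_\theta$ plus fresh noise, where $a_0,a_1$ are known. If $a_0=a_1$, the simulator draws the noise itself. Otherwise it takes an unused sample $D\theta+\xi$ of the appropriate noise type, with $D=|a_1-a_0|$, and computes
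$$a_0\pm(D\theta+\xi)=a_\theta\pm\xi,\tag{3}$$
using the sign of $a_1-a_0$. The sign is fixed by the past and $\xi$ is symmetric. So, given $\theta$ and the past, this value has the right distribution.

*The samples suffice.* Each $p$ in Step 2 and each $s$ in Step 3 is processed at most once, and a gap moves by at most the largest change in a margin. Without a collision, counts differ only at the at most $2k$ nonempty prefixes of $H(x_0)$ and $H(x_1)$, gaps differ only at these two hashes, and all differences are at most $1$. With a collision, all counts agree, and only the gap at the common hash can differ, by at most $2$.

*Released candidates.* When a test passes, the simulator releases the candidate of the dataset with the larger gap, breaking ties arbitrarily. If that dataset is $X_\theta$, this is correct. Otherwise, since the noise is at most $B$, passing implies
$$\mathsf{gap}_{1-\theta}\ge\mathsf{gap}_\theta>t\ge1.$$
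Every margin then has absolute value at least $2$ on both datasets. It moves by at most $2$, so it keeps its sign, and the two candidates coincide. $\square$

### 4.3. Privacy

**Theorem 3 (Privacy of HPI+GaussTrie).** *Let $t\ge1$, let $\sigma$ satisfy (1), and let $e^{-\varepsilon B}\le\delta$. For every hash family, $\mathcal F$ is $(4\varepsilon,\max\{4\delta,\rho_2\})$-DP. It is $(4\varepsilon,4\delta)$-DP if either $\rho_2\le4\delta$ or $\kappa\le e^{-2\varepsilon}$.*

*Proof.* Fix $\mathcal A$ and two neighbors, condition on $H$, and apply Lemma 2.

Without a collision, the outcome is a post-processing of two Gaussian blocks and two samples $\theta+\eta$. By Lemma 1 it is $(4\varepsilon,2\delta+2\rho_1)$-private.

With a collision, condition also on the simulator's coins, including those of $\mathcal A$. These determine $D$, so the outcome is $(2\varepsilon,\rho_2)$-private by Lemma 1(b).

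Averaging over $H$, with $q=\Pr[H(x_0)=H(x_1)]$, shows that the outcome is $(4\varepsilon,\delta')$-private for
$$\delta'=(1-q)(2\delta+2\rho_1)+q\rho_2.$$
By (2), $\delta'\le\max\{4\delta,\rho_2\}$. If $q\le r^2$, then (2) gives $q\rho_2\le2r\rho_1$, and hence $\delta'\le2\delta+2(1+r)\rho_1\le4\delta$. $\square$

By (2), $\rho_2\le e^\varepsilon\delta$, so the first condition holds whenever $\varepsilon\le\ln4$. Since $\rho_2\le r^{B-1}$, it holds for every $\varepsilon$ if the value of $B$ in [1] is increased by one. When $\kappa\le2^{-40}$, as in the experiments of [1], the second condition covers all $\varepsilon\le13$.

The term $\rho_2$ cannot be removed, as we show in Appendix B.1.

**Proposition 4.** *Even against the adversaries of [1], HPI+GaussTrie is not $(\varepsilon',\delta')$-DP for any finite $\varepsilon'$ and any $\delta'<\kappa\rho_2$.*

A family consisting of one non-injective function has $\kappa=1$. Thus **$(4\varepsilon,4\delta)$-DP holds for all hash families if and only if $\rho_2\le4\delta$.**

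This condition can fail. Since $Z<(1+r)/(1-r)$, we have $\rho_2>(e^\varepsilon-1)r^B$, so $\varepsilon=2$, $\delta=e^{-20}$, $B=10$ gives $\rho_2>6\delta$. The faulty step in [1] is Claim 12. It chains two $(\varepsilon,\delta)$ comparisons into a $(2\varepsilon,2\delta)$ comparison, whereas chaining gives only $(2\varepsilon,(1+e^\varepsilon)\delta)$.

### 4.4. Accuracy

Let $n=|\bar X|$. Choose $W\ge1$ so that, for every $H\in\mathcal H$ that is injective on the input, at most $W$ prefixes of any one length have $c_p\ge t$. The value $W=\max\{1,n/t\}$ always qualifies.

**Theorem 5 (Accuracy).** *Suppose $\mathcal A$ is passive, no client is corrupted, $\mathsf{bias}=1$, and $\mathcal H$ is universal with $b^k\ge n^2/(2\gamma)$. Let*
$$\Delta=\max\left\{2B,\ 4\sigma\sqrt{\ln\Big(\sqrt{2/\pi}\cdot Wbk/\beta\Big)}\right\}.$$
*With probability at least $1-\beta-\gamma$, the output contains every item of multiplicity above $t+\Delta$ and none of multiplicity below $t$.*

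The proof, in Appendix A, follows the union bound of [1]. Their statement has the number of heavy hitters in place of $W$. However, many light items can share a heavy prefix, and Appendix B.2 shows that this invalidates their bound.

## 5. The Two-Server Protocol

In the protocol of [1], the servers toss coins to select $H$. Each client gives each server one key of an incremental distributed point function (DPF) [2]. Evaluated at a prefix $p$, the two keys give additive shares of the client's contribution to $c_p$. At a leaf they also give shares of its votes for $0$ and for $1$ in each position.

To perform Step 2, each server sums its shares, adds $N(0,\sigma^2)$ noise, and announces the result. To perform Step 3, the servers enter their summed vote shares into an actively secure two-party computation (2PC), which draws the pruning noise from an approximation $\nu$ of $L$.

We make the model of [1] explicit. Coin tossing and 2PC are ideal with abort, and all clients receive the same $H$. The DPF is correct, and a single key can be simulated without the client's input. Gaussian sampling is exact, and shares are integers that are added without modular reduction. An implementation with modular shares must treat wrap-around separately.

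**Theorem 6.** *In this model, with parameters as in Theorem 3, let $\nu$ be within total variation distance $\tau$ of $L$. Against an active adversary corrupting one server and any clients, the protocol is*
$$\big(4\varepsilon,\ \max\{4\delta,\rho_2\}+2(1+e^{4\varepsilon})\tau\big)\text{-CDP}.$$
*For fixed $\varepsilon$ and $\tau=O(\delta)$, this is $(4\varepsilon,O(\delta))$-CDP.*

*Proof.* Let $\mathcal F_\nu$ be $\mathcal F$ with pruning noise $\nu$. We first show that the protocol securely computes it.

The honest server's summed share at $p$ equals the honest clients' total plus a term $e_p$. Here $e_p$ is the sum of the evaluations of the keys that corrupted clients gave the honest server, minus those of the keys that honest clients gave the corrupted server. The execution can therefore be generated from the honest totals and these keys alone. This involves only one key per honest client, so replacing those keys with simulated ones is computationally undetectable.

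The ideal adversary relays $H$, hands out simulated keys, records the corrupted clients' keys, and submits no inputs. It can then compute every $e_p$. In Step 2 it announces $(c_p+g_p)+e_p$ for the honest server, and on reply $w$ submits $o_p=e_p+w$. In Step 3 it adds the vote part of $e_s$ to the corrupted server's 2PC input and submits the differences of the paired entries. It relays outputs and aborts. This reproduces the execution with simulated keys.

It remains to bound the privacy of $\mathcal F_\nu$. Fix two neighbors, and consider the hybrid that uses $L$ at $H(x_0),H(x_1)$ and $\nu$ at all other hashes. At those other hashes the datasets have identical margins, so the proofs of Lemma 2 and Theorem 3 apply to the hybrid unchanged. On either dataset its outcome is within total variation distance $2\tau$ of that of $\mathcal F_\nu$. This adds $2(1+e^{4\varepsilon})\tau$ to the additive parameter. $\square$

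## References

[1] B. Balle, J. Bell, A. Cheu, A. Gascon, J. Katz, M. Raykova, P. Schoppmann, and T. Steinke, "Hash-Prune-Invert: Improved differentially private heavy-hitter detection in the two-server model," Cryptology ePrint Archive, Paper 2024/2024.

[2] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai, "Lightweight techniques for private heavy hitters," in *IEEE Security & Privacy*, 2021.

[3] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," arXiv:1905.02383, 2019.

[4] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *ICML*, 2015.

[5] J. Murtagh and S. Vadhan, "The complexity of computing the optimal composition of differential privacy," in *TCC*, 2016.

[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Õptimal differentially private learning of thresholds and quasi-concave optimization," arXiv:2211.06387, 2022.

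[7] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520, 2022.

[8] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *STOC*, 2009.

[9] G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub, "Advanced probabilistic couplings for differential privacy," arXiv:1606.07143, 2016.

[10] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *ICML*, 2018.

[11] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam, "Differentially private partition selection," *Proc. Priv. Enhancing Technol.*, 2022.

[12] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, 2014.

## Appendix A. Deferred Proof

*Proof of Theorem 5.* Two distinct inputs collide with probability at most $\binom n2b^{-k}\le\gamma$. Fix an $H$ with no such collision.

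Given the earlier levels, each of the $bn_i$ sums $g_p+o_p$ in round $i$ has law $N(0,2\sigma^2)$, and exceeds $|\alpha_i|$ in absolute value with probability $2\gamma_i$. Except with probability $\beta$, this never happens in the $k$ rounds. In that case a visited prefix is dropped if $c_p<t$ and kept if $c_p\ge t+2|\alpha_i|$. In particular, $n_i\le W$.

Let $u=-\Phi^{-1}(\gamma_i)$, and let $\phi$ be the standard normal density. Since $\gamma_i<1/4$, we have $u>1/2$. The ratio
$$\frac{1-\Phi(u)}{\phi(u)}=\int_0^\infty e^{-uw-w^2/2}\,dw$$
decreases in $u$ and is below $0.9$ at $u=1/2$. Hence $\gamma_i\le\phi(u)$, which rearranges to $u^2\le2\ln(\sqrt{2/\pi}\cdot n_ibk/\beta)$. It follows that $2|\alpha_i|=2\sqrt2\,\sigma u\le\Delta$.

So every item of multiplicity above $t+\Delta$ has its hash kept, and every kept hash has a unique input preimage, of multiplicity at least $t$. That preimage is the candidate, and its multiplicity is the gap. A gap above $t+2B$ always passes the test. $\square$

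## Appendix B. Necessity of the Corrections

### B.1. Privacy

*Proof of Proposition 4.* Take $x_0\ne x_1$ that collide with probability $\kappa$, named so that $x_0[j]=1$ and $x_1[j]=0$ for some $j$. Let $X_\theta=\{x_\theta\}$, with no corrupted clients.

The adversary adds a large integer $M$ at each prefix of $s=H(x_0)$, so that $s$ is kept with probability tending to $1$ as $M\to\infty$. At $s$, it chooses the offsets that, on $X_0$, make $v_j=t$ and all other margins $t+4$. The functionality of [1] permits all of these moves.

On $X_0$ the gap is $t$, so no string is ever released at $s$. On $X_1$, if the inputs collide, the gap is $t+2$, and a string is released when $\eta>B-2$. The adversary thus observes an event whose probability is $0$ on $X_0$ and at least $\kappa\rho_2-o(1)$ on $X_1$. $\square$

### B.2. Accuracy

We show that Theorem 5 fails if $W$ is replaced by the number of items of multiplicity at least $t$.

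Fix $\varepsilon,\delta$, take $B$ as in [1], and let $b=2$ and $\beta=\gamma=1/10$. As $i\to\infty$, put $N=t=2^i$ and $k=5i$, and choose $\sigma=\Theta(\sqrt i)$ satisfying (1). Let $H$ be a uniformly random function on strings of length $k+1$. With one heavy hitter, the proposed margin is $\Delta_0=O(\sigma\sqrt{\log i})$.

Take $N$ light items of multiplicity $t-1$ each, and one item $x^*$ of multiplicity $\lfloor t+\Delta_0\rfloor+1$. For large $i$ we have $n\le2N^2$, so the hypothesis on $k$ holds.

The expected number of length-$i$ prefixes that receive at least two light items is $(1-2/e+o(1))N$. Changing one hash changes this number by at most one. By the bounded-differences inequality, it exceeds $N/5$ with probability $1-o(1)$.

Also with probability $1-o(1)$, all biases and noise values up to length $i+1$ are $O(\sigma\sqrt i)=o(t)$. The prefixes just counted have $c_p\ge2t-2$, so they and their ancestors are kept. Thus $n_i\ge N/5$ and $-\alpha_i=\Omega(\sigma\sqrt i)$.

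With probability $(1-\frac1{2N})^N\ge\frac12$, no other item shares the length-$(i+1)$ prefix of $H(x^*)$. That prefix then has count $t+o(\sigma\sqrt i)$, and its noise is $o(\sigma\sqrt i)$ with probability $1-o(1)$, so the bias causes it to be dropped. Hence $x^*$ is missed with probability at least $\frac12-o(1)$, which exceeds $\beta+\gamma$. $\square$
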